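# Path selection without a representative law: rates and complexity of instrumental variable bounds with a continuous treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gunsilius (2019) approximates bounds on causal effects by solving a penalized program on $l$ randomly drawn response paths. His guarantee, of order $l^{-1/2}$, requires every admissible population to have a bounded and smooth density with respect to the sampling law. This article removes that requirement. For paths of bounded variation, $l$ adaptively selected paths give an error of order $l^{-3/2}$, and this exponent is optimal. For Lipschitz responses, accuracy $\varepsilon$ is reached in time $\exp(O(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}))$. Any sampler that ignores the data needs $\exp(c/\varepsilon)$ paths, and under the Exponential Time Hypothesis no algorithm improves on the square root. For smooth data in the interior of the model, the method also converges at a polynomial rate to the sharp bounds of the unpenalized program.

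## 1 Introduction

Sharp bounds in instrumental variable models are values of linear programs whose unknowns are the shares of response types (Balke and Pearl 1997). The number of types grows exponentially with the supports of the variables. With a continuous treatment, a type is a pair of functions.

Gunsilius (2019) proposed to draw $l$ such pairs from a "representative law" $P_0$ and to solve a penalized program on the sample. His Theorem 1 bounds the error by a discretization term plus a term of order $l^{-1/2}$. It assumes that $P_0$ is atomless and that every admissible law has a bounded Hölder density with respect to it. This assumption is untestable and excludes, for instance, a positive share of perfect compliers. The theorem also holds the penalty fixed, so it does not measure the distance to the sharp bounds.

This article optimizes over all laws on the paths and proves four things.

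1. Adaptively selected paths achieve the rate $l^{-1}$ for arbitrary path classes and the optimal rate $l^{-3/2}$ for classes of bounded variation.
2. For Lipschitz responses, accuracy $\varepsilon$ is reached in time $\exp(O(\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}))$. In the worst case, any fixed sampling law needs $\exp(c/\varepsilon)$ draws.
3. Under the Exponential Time Hypothesis, the power $\varepsilon^{-1/2}$ in this running time is optimal, even for a correctly specified model.
4. For regular data, the penalized value approaches the sharp bound at a polynomial rate.

The second and third results together determine the size of the curse of cardinality for this program. They and the fourth are the main contribution.

Later methods for continuous treatments use selected moment restrictions (Kilbertus, Kusner and Silva 2020) or neural models, for which Tan, Blanchet and Syrgkanis (2024) prove consistency. The closest work is Costa and Gunsilius (2026). They replace sampling by a discretized entropic transport problem, prove convergence to the sharp bound, and give rates and limit theory for a plug-in estimator. Akchen and Mišić (2020) analyze random columns in linear programs with finitely many constraints. Boushehrian et al. (2026) show that closed-form bounds in discrete models need exponentially many terms. To my knowledge, earlier work gives neither matching bounds on the running time in the continuous model nor an error bound like that of Theorem 3.

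Section 2 sets up the programs, Section 3 states the results, Section 4 gives the algorithm, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Setup of the linear programming approach

### 2.1 The model

The variables $Y,X,Z$ take values in $[0,1]$, the instrument $Z$ has a positive density, and
$$Y=h(X,W),\qquad X=g(Z,W),\qquad Z\perp W. \tag{1}$$
A value of $W$ fixes a pair $w=(g,h)$ of maps from $[0,1]$ to itself, called a *path*. Behavioral assumptions restrict $w$ to a class $\Omega$. This is a measurable space on which $(w,z)\mapsto g(z)$ and $(w,x)\mapsto h(x)$ are measurable. For a law $P$ on $\Omega$, put
$$\Phi_w(z,x,y)=\mathbf 1\{g(z)\le x,\ h(g(z))\le y\},\qquad m(P)=\int\Phi_w\,dP(w).$$
The data are $F(z,x,y)=\Pr(X\le x,Y\le y\mid Z=z)$. The law $P$ *generates* $F$ if $m(P)(z,\cdot,\cdot)=F(z,\cdot,\cdot)$ for almost every $z$. If some law on $\Omega$ does so, $F$ is *compatible*.

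### 2.2 The programs

Let $f:\Omega\to\mathbb R$ be bounded and measurable. For example, $f(w)=h(x_1)-h(x_0)$ gives an average treatment effect. The sharp lower bound is
$$\theta_*=\inf\Big\{\int f\,dP:\ P\text{ generates }F\Big\}. \tag{2}$$
Upper bounds follow on replacing $f$ by $-f$. For $\lambda>0$, and with $\|\cdot\|$ the norm of $L^2([0,1]^3)$, the penalized program is
$$V_*=\inf_PJ(P),\qquad J(P)=\int f\,dP+\lambda\|m(P)-F\|^2. \tag{3}$$
Clearly $V_*\le\theta_*$. For finite $S\subset\Omega$, let $V(S)$ be the minimum of $J$ over laws on $S$.

**The form of the penalty.** The misfit in (3) is the one in the relaxed constraint and in the implementation of Gunsilius (2019). His Theorem 1 is written for a variant with the squared norm inside the integral over paths, namely $\int\|F-\frac{dP}{dP_0}(w)\Phi_w\|^2dP_0(w)$. Contrary to his Lemma 1, that variant does not enforce the constraint as $\lambda\to\infty$.

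To see this, let $P_0$ be uniform on two paths with distinct nonzero $\Phi_1,\Phi_2$, and let $F=\Phi_1$. Among the densities $(2-t,t)$, only $t=0$ generates $F$. Yet the variant equals $\frac12(1-t)^2\|\Phi_1\|^2+\frac12\|\Phi_1-t\Phi_2\|^2$, which is strictly decreasing at $t=0$. This article therefore works with (3).

## 3 The formal results

### 3.1 Assumptions on the paths

**Assumption 1 (Bounded variation).** For some $K\ge1$ and all $w\in\Omega$, the curve $z\mapsto(g(z),h(g(z)))$ has total variation at most $K$ in the maximum norm.

Jumps are allowed. Monotone responses satisfy the assumption with $K=2$.

For an integer $L\ge1$, let $\Omega_L$ be the class of all paths with $g$ and $h$ both $L$-Lipschitz. It satisfies Assumption 1 with $K=L^2$.

**Assumption 2 (Lipschitz model).** $\Omega=\Omega_L$, and for fixed rationals $x_0,x_1,y_0\in[0,1]$ the objective is either

- (i) a Lipschitz, polynomial-time computable function of $(h(x_0),h(x_1))$, or
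- (ii) the indicator $\mathbf 1\{h(x_0)\le y_0\}$.

Running time is counted in bit operations. An algorithm may request $\lambda$, $\|F\|^2$ and integrals of $F$ over rational boxes, to any precision.

### 3.2 Approximation without a representative law

**Theorem 1 (Finite approximation by selected paths).** Let $F:[0,1]^3\to[0,1]$ be measurable.

(a) For every class $\Omega$ and every $l\ge24$, the algorithm of Section 4 returns a set $S$ of at most $l$ paths with $0\le V(S)-V_*\le c\lambda/l$. Under Assumption 1,
$$0\le V(S)-V_*\le c\,\lambda\sqrt K\;l^{-3/2}.$$
Here $c$ is an absolute constant.

(b) Let Assumption 2 hold, let $0<\varepsilon\le1$, and put $R=\lceil(1+\lambda)/\varepsilon\rceil$. A deterministic algorithm computes $V_*$ to within $\varepsilon$, together with a law $Q$ on at most $cR^{2/3}$ paths such that $J(Q)\le V_*+\varepsilon$. Its running time is at most
$$\exp\big(c\sqrt{R\log R}\big),$$
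where $c$ depends only on $L$ and $f$.

The guarantee is deterministic, treats all values of $z$ jointly, and needs no smoothing of indicator objectives. Part (a) counts the paths that are kept. Part (b) also accounts for the work of finding them.

**Intuition and comparison with other approaches.** At resolution $1/n$ there are $e^{\Theta(n)}$ paths. Finding the best new one is hard because of the exclusion restriction: whenever $g$ returns to a treatment level, the same outcome must recur.

However, a Lipschitz $g$ crosses a typical level only $O(L)$ times. Cutting the treatment axis into about $\sqrt n$ well-placed strips therefore leaves about $\sqrt n$ crossings. Once these are guessed, the strips can be solved separately. The placement of the cuts uses the shifting idea of Baker (1994).

The outer loop is the method of Frank and Wolfe (1956). Smeulders, Cherchye and De Rock (2021) use the related method of column generation for random utility models. Paths are discarded by partial coloring, in the spirit of Beck (1981).

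It is known that approximation by low-dimensional subspaces yields rates beyond Monte Carlo. See Makovoz (1996) and, for positive weights, Hayakawa (2026) and Neumayer, Schäfer and Ullrich (2026). The ingredient of part (a) specific to this problem is Lemma 1, which supplies such subspaces for all paths of bounded variation.

### 3.3 Lower bounds

The Exponential Time Hypothesis (ETH) asserts that, for some $s>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{sn})$.

**Theorem 2 (Limits of approximation).** Let $f(w)=h(0)$. There is an absolute constant $c>0$ for which the following hold.

(a) There are a class $\Omega\subset\Omega_1$ and a compatible $F$ such that $V(S)-V_*\ge c\lambda l^{-3/2}$ for every $l$ and every set $S\subset\Omega$ of $l$ paths.

(b) Let $\Omega=\Omega_L$, and let $S$ be a random set of at most $l$ paths whose distribution does not depend on $F$. For some compatible $F$, with probability at least $1/2$,
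$$V(S)-V_*\ge c\lambda/\log(2l).$$

(c) Let $\Omega=\Omega_L$. There is $\lambda_0(L)$ such that, for every fixed rational $\lambda\ge\lambda_0(L)$ and every $\beta<1/2$, ETH rules out computing $V_*$ to within $\varepsilon$ in time $\exp(O(\varepsilon^{-\beta}))$. This holds even if $F$ is promised to be compatible.

By (b), the density assumption cannot simply be deleted from the original theorem: the paths have to depend on the data. Part (c) extends to randomized algorithms under the randomized version of ETH.

### 3.4 Convergence to the sharp bounds

Without a condition on $F$, there is no uniform rate for $\theta_*-V_*$. Take $\Omega_1$ and $f(w)=h(0)$. For small $d>0$, generate the data from two equally likely paths,
$$g(z)=\min(z,\tfrac12),\ h\equiv\tfrac12\qquad\text{and}\qquad g(z)=\min(1-z,\tfrac12),\ h\equiv\tfrac12+d.$$
Under any law generating these data, continuity forces almost every path to follow one of the two curves. Both visit $x=0$, so $\theta_*\ge1/2$. Now mix $(g\equiv\frac12,\ h(x)=x)$ and $(g(z)=\min(z,1-z),\ h\equiv\frac12)$ equally. This gives $V_*\le1/4+\lambda d$.

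**Assumption 3 (Regular data).**

- (i) $F$ has a conditional density $p(z,x,y)$, and $p$ and $\partial_zp$ are Lipschitz on $[0,1]^3$.
- (ii) For some $b\in(0,1)$, the conditional density $(p-b)/(1-b)$ is compatible.

Part (ii) says that the model still fits after a little uniform noise is removed. It holds for any compatible distribution mixed with a positive amount of such noise.

**Theorem 3 (Rate for the unpenalized program).** Under Assumptions 2(i) and 3, there is $c=c(L,f,F)$ such that every law $Q$ on $\Omega_L$ satisfies
$$\theta_*\le\int f\,dQ+c\,\|m(Q)-F\|_\infty^{1/4},\qquad \|m(Q)-F\|_\infty\le c\,\|m(Q)-F\|^{2/5}. \tag{4}$$
Consequently $0\le\theta_*-V_*\le c\lambda^{-1/19}$. With $\lambda=l^{57/40}$, the set $S$ of Theorem 1(a) satisfies
$$|V(S)-\theta_*|\le c\,l^{-3/40}.$$

The proof turns a population that nearly fits the data into one that fits exactly, with the same Lipschitz constant. Its last step is the classical device of mixing with a Slater point (Robinson 1975).

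## 4 Implementation

The *score* of a path at a law $Q$ is
$$\psi_Q(w)=f(w)+2\lambda\langle m(Q)-F,\Phi_w\rangle.$$
Like the algorithm of Gunsilius (2019), the following one adds and discards paths.

**Algorithm.** Fix $l\ge24$ and a number of steps $n$. For Theorem 1(a), take $n=l^2$. Start from any point mass $Q_0$.

1. *Add.* For $k=0,\dots,n-1$, find $w_k$ with $\psi_{Q_k}(w_k)\le\inf\psi_{Q_k}+\lambda/n$, and put $Q_{k+1}=\frac k{k+2}Q_k+\frac2{k+2}\delta_{w_k}$.

2. *Discard.* Starting from $Q=Q_n$, repeat the following while $Q$ has $N>l$ atoms $w_i$, with weights $a_i$.
   - Form the Gram matrix $\Gamma=(\langle\Phi_{w_i},\Phi_{w_j}\rangle)$. Find $\Gamma'$ of rank at most $N/8$ that minimizes $\|\Gamma-\Gamma'\|_{\rm op}$ to within $1/N$.
   - Let $I$ index the $\lfloor N/2\rfloor$ lightest atoms. Find a vertex of the polytope of vectors $\Delta$ supported on $I$ with
   $$|\Delta_i|\le a_i,\qquad\sum_i\Delta_i=0,\qquad\sum_i\Delta_i\psi_Q(w_i)=0,\qquad\Gamma'\Delta=0.$$
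   - Replace $a$ by whichever of $a\pm\Delta$ has more zeros.

3. Return $Q$ and its support $S$.

For Theorem 1(b), the algorithm is run on lattice paths, and Lemma 2 performs the search in step 1.

## 5 Conclusion

The representative law is unnecessary once paths are chosen in response to the data. Under ETH, and for a fixed large penalty, the cost of accuracy $\varepsilon$ in the Lipschitz model is $\exp(\varepsilon^{-1/2+o(1)})$.

Three questions remain open. The exponent $3/2$ is optimal over classes of bounded variation, but it may be improvable for $\Omega_L$ itself. The exponents in Theorem 3 are not claimed to be optimal. Finally, the hard instances of Theorem 2(c) have atoms, so faster algorithms may exist under Assumption 3.

## Appendix A: Proofs

The constant $c$ may change from line to line.

### A.1 Proof of Theorem 1

Two lemmas are needed. The first controls the number of paths.

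**Lemma 1.** Under Assumption 1, for every $k\ge1$ there is a subspace $E\subset L^2([0,1]^3)$ of dimension at most $k$ with $\operatorname{dist}(\Phi_w,E)^2\le c\sqrt{K/k}$ for all $w\in\Omega$.

*Proof.* Let $\omega_j=(j-\frac12)\pi$. The functions $2\sin(\omega_ix)\sin(\omega_jy)$, $i,j\ge1$, form an orthonormal basis of $L^2([0,1]^2)$. The coefficients of $\Phi_w(z,\cdot,\cdot)$ are
$$c_{ij}(z)=\frac{2\cos(\omega_ig(z))\cos(\omega_jh(g(z)))}{\omega_i\omega_j}.$$
Put $u=\max(i,j)$ and $v=\min(i,j)$. Then $|c_{ij}|\le1/(uv)$.

If the point $(g(z),h(g(z)))$ moves by $d$, then $c_{ij}$ changes by at most $\min(2,2\pi ud)/(uv)$. The square of this is at most $4\pi d/(uv^2)$. The oscillations of the point over $N$ equal intervals sum to at most $K$. Hence $c_{ij}$ is within squared $L^2$ distance $4\pi K/(Nuv^2)$ of a step function on these intervals.

For $T>0$ let $T_v=Tv^{-2/3}$. Replace $c_{ij}$ by zero if $u>T_v$. Otherwise replace it by a step function on $N=\lceil KT_v^{3/2}u^{-1/2}\rceil$ intervals. Since $\sum_{u\le t}u^{-1/2}\le2\sqrt t$, the resulting space has dimension at most $8K\sum_vT_v^2\le32KT^2$. Using also $\sum_{u>t}u^{-2}\le2/t$, the squared error is at most
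$$(16\pi+4)\sum_v\frac1{v^2T_v}\le\frac cT.$$
Take $T=\sqrt{k/(32K)}$. ∎

The second lemma controls the running time. A *lattice pair* $(G,H)$ consists of two maps from $\{0,\dots,n\}$ to itself whose consecutive values differ by at most $L$.

**Lemma 2.** Let $n\ge2$. Given indices $i_0,i_1$ and tables $D,C_0,\dots,C_{n-1}$ with entries of polynomial bit length, a lattice pair minimizing
$$D(H(i_0),H(i_1))+\sum_{t=0}^{n-1}C_t\big(G(t),H(G(t))\big)$$
can be found in time $\exp(c_L\sqrt{n\log n})$.

*Proof.* Let $k=\lceil\sqrt{n\log n}\rceil$. For an offset $s\in\{0,\dots,k-1\}$, cut $\{0,\dots,n\}$ between $i$ and $i+1$ whenever $i\equiv s\pmod k$. This gives at most $n/k+2$ strips of at most $k$ points each. Call $t$ a *crossing* if $G(t)$ and $G(t+1)$ lie in different strips.

A step of $G$ passes at most $L$ gaps, and each gap is cut for exactly one offset. So every $G$ has at most $Ln/k$ crossings for some offset.

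A *skeleton* specifies:

- an offset;
- the values $G(0)$, $H(i_0)$ and $H(i_1)$;
- the values of $H$ at both ends of every strip;
- a list of at most $Ln/k$ triples $(t,G(t),G(t+1))$, declared to be all the crossings.

Every lattice pair agrees with some skeleton, and there are $\exp(O(L(n/k+1)\log n))$ skeletons.

Fix a skeleton. It determines the term $D$ and the strip containing $G(t)$ for every $t$. Any increment constraint linking two strips involves only values in the skeleton, so it can be checked directly. Each term $C_t$ involves only $G(t)$ and the restriction of $H$ to the strip occupied at time $t$. The remaining minimization therefore separates across strips.

In one strip, enumerate the at most $(2L+1)^k$ restrictions of $H$ that agree with the skeleton. For each of them, minimize over $G$ on every maximal time interval spent in the strip. This is a shortest path problem on the states $(t,G(t))$, with endpoint conditions given by the skeleton, and takes polynomial time.

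Reject infeasible skeletons and keep the best of the others. The total time is $\exp(O_L((n/k+1)\log n+k))$. ∎

*Proof of Theorem 1.* For any two laws,
$$J(Q')=J(Q)+\int\psi_Q\,d(Q'-Q)+\lambda\|m(Q')-m(Q)\|^2. \tag{5}$$

*Part 1: adding paths.* Let $e_k=J(Q_k)-V_*$ and $u=2/(k+2)$. Taking the infimum over $Q'$ in (5) gives $\inf\psi_{Q_k}-\int\psi_{Q_k}dQ_k\le-e_k$. Since $\|\Phi_w-m(Q_k)\|\le1$, a second use of (5) gives
$$e_{k+1}\le(1-u)e_k+u\lambda/n+\lambda u^2.$$
By induction, $e_k\le4\lambda/(k+2)+\lambda/n$ for $k\ge1$. Thus $e_n\le5\lambda/n$.

*Part 2: discarding paths.* Suppose that, for each $k$, all $\Phi_w$ lie within squared distance $Ak^{-\alpha}$ of a subspace of dimension at most $k$, where $A\ge1$. This always holds with $(A,\alpha)=(1,0)$. Under Assumption 1, Lemma 1 gives it with $(A,\alpha)=(c\sqrt K,\frac12)$.

Consider one round and put $k=\lfloor N/16\rfloor$. The matrix $\Gamma$ is the sum of the Gram matrices of the projections and of the residuals. The first has rank at most $k$, and the second has trace at most $NAk^{-\alpha}$. Removing the top $k$ eigendirections of the second leaves operator norm at most $NAk^{-1-\alpha}$. As $2k\le N/8$, it follows that $\|\Gamma-\Gamma'\|_{\rm op}\le cAN^{-\alpha}$.

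Weights indexed by $I$ are at most $2/N$, so $|\Delta|^2\le2/N$. Both $a+\Delta$ and $a-\Delta$ are probability vectors. By (5), the round increases $J$ by
$$\lambda\Delta^\top\Gamma\Delta=\lambda\Delta^\top(\Gamma-\Gamma')\Delta\le c\lambda AN^{-1-\alpha}.$$

At a vertex, $|\Delta_i|=a_i$ for at least $\lfloor N/2\rfloor-N/8-2\ge N/4$ indices. So the round removes at least $N/8$ atoms. The successive values of $N$ decrease geometrically and exceed $l$, and the total increase is at most $c\lambda Al^{-1-\alpha}$. Together with Part 1 and $V_*\le V(S)\le J(Q)$, this proves (a).

*Part 3: the Lipschitz model.* Let $n$ be a multiple of the denominators of $x_0,x_1,y_0$. Identify a lattice pair with the step path
$$g^\flat(z)=G(\lfloor nz\rfloor)/n,\qquad h^\flat(x)=H(\lfloor nx\rfloor)/n.$$
Define $f$ and $J$ on step paths by the same formulas as before. These paths satisfy Assumption 1 with $K=L^2$.

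Round $w\in\Omega_L$ to $G(t)=\lceil ng(t/n)\rceil$ and $H(i)=\lceil nh(i/n)\rceil$. This is a lattice pair because $L$ is an integer. Conversely, every lattice pair is the rounding of its rescaled linear interpolant, which lies in $\Omega_L$.

Rounding moves $g$ by at most $2L/n$ and $h\circ g$ by at most $3L^2/n$. It therefore moves $\Phi_w$ by at most $5L^2/n$ in $L^1$. It changes $f$ by at most $c/n$ in case (i) and not at all in case (ii). Since $|m(P)-F|\le1$ for every law, rounding a law changes $J$ by at most $c(1+\lambda)/n$.

Take $n$ to be a sufficiently large constant multiple of $R$, and $l$ a sufficiently large constant multiple of $\lceil R^{2/3}\rceil$. Run the algorithm on the step paths and interpolate its output. Parts 1 and 2 and the rounding bound give accuracy $\varepsilon/2$.

On step paths, the score has the form required by Lemma 2, with
$$C_t(i,j)=2\lambda\int_{t/n}^{(t+1)/n}\int_{i/n}^1\int_{j/n}^1\big(m(Q)-F\big)\,dy\,dx\,dz.$$
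The data enter $J$ only through $\|F\|^2$ and the $n^3$ cell integrals of $F$. Rounding these numbers, $\lambda$ and the values of $f$ to $O(\log n)$ bits changes $J$ uniformly by at most $\varepsilon/4$. Parts 1 and 2 apply unchanged to the rounded objective.

The weights of $Q_k$ have common denominator $k(k+1)$, so step 1 consists of $n$ calls to Lemma 2 with short inputs. Step 2 has $O(\log n)$ rounds of linear algebra, each multiplying bit lengths by at most $n^{O(1)}$. It takes time $n^{O(\log n)}$. This proves (b). ∎

### A.2 Proof of Theorem 2

Say that a point *misses* a set if its distance from the set in the maximum norm is at least $\eta$.

**Lemma 3.** Let $0<\eta\le1/4$. Suppose that for $z$ in a set $A$, the observed law is supported on $B_z\times\{y_z\}\subset[0,\frac14]^2$, with $|B_z|\le4$. Let $\pi_z$ be the $Q$-probability that $(g(z),h(g(z)))$ misses this set. Then
$$\|m(Q)-F\|^2\ge\frac\eta{36}\Big(\int_A\pi_z\,dz\Big)^2.$$

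*Proof.* Fix $z\in A$ and define
$$u(x)=\Big(1-\frac{\operatorname{dist}(x,B_z)}\eta\Big)_+,\qquad v(y)=\Big(1-\frac{|y-y_z|}\eta\Big)_+,\qquad\chi(t)=\min(1,2-2t).$$
The function $\phi(x,y)=u(x)\chi(y)+\chi(x)v(y)$ is at most $2$. It equals $2$ on the observed support and is at most $1$ at a miss.

It also vanishes when $x=1$ or $y=1$, so $\phi(x,y)=\int_x^1\int_y^1\partial_1\partial_2\phi$. By Fubini's theorem,
$$\pi_z\le\iint\partial_1\partial_2\phi\cdot\big(F-m(Q)\big)(z,x,y)\,dx\,dy.$$
We have $\|u'\|_2^2\le8/\eta$, $\|v'\|_2^2\le2/\eta$ and $\|\chi'\|_2^2=2$, so $\|\partial_1\partial_2\phi\|_2\le6/\sqrt\eta$. Apply the Cauchy–Schwarz inequality in $(x,y)$ and then in $z$. ∎

*Proof of (a).* This is a version of the half-plane discrepancy bound of Alexander (1990). For $\xi$ in the unit disc, take $h\equiv0$ and
$$g_\xi(z)=\tfrac12+\tfrac14(\xi_1\cos\pi z+\xi_2\sin\pi z).$$
Let $P$ be uniform on the disc and $F=m(P)$, so that $V_*=0$. Then
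$$\|\Phi_\xi-\Phi_{\xi'}\|^2=\frac{|\xi-\xi'|}{2\pi}=\frac1{2\pi^{3/2}}\int_0^\infty\big(1-e^{-|\xi-\xi'|^2/t^2}\big)dt.$$
Define a Hilbert seminorm on signed measures by $\|D\|_t^2=\iint e^{-|\xi-\xi'|^2/t^2}dD\,dD$. Since $Q-P$ has total mass zero,
$$\|m(Q)-F\|^2=\frac1{4\pi^{3/2}}\int_0^\infty\|Q-P\|_t^2\,dt.$$
If $Q$ has at most $l$ atoms, the diagonal terms give $\|Q\|_t\ge l^{-1/2}$. On the other hand, $\|P\|_t\le t$. Integrating over $t\le\frac12l^{-1/2}$ proves the claim. ∎

*Proof of (b).* Divide $[0,1]$ into $M=\lceil8\log(2l)\rceil$ equal cells. Put $a=1/(4M)$ and $\eta=a/2$. For $\sigma\in\{0,1\}^M$, let $g_\sigma$ equal $a\sigma_t$ on the middle half of cell $t$, vanish at the cell boundaries, and be linear in between. Generate the data from the single path $(g_\sigma,0)\in\Omega_1$. Then $V_*=0$.

Draw $\sigma$ uniformly and independently of $S$. For a fixed path, consider the fraction of the middle half of cell $t$ on which it does not miss $(a\sigma_t,0)$. These fractions are independent across $t$ and have mean at most $1/2$. By Hoeffding's inequality, their average exceeds $3/4$ with probability at most $e^{-M/8}\le1/(2l)$.

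So with probability at least $1/2$, every path in $S$ misses on a set of measure at least $1/8$. By averaging, this remains true for some fixed $\sigma$. On that event, Lemma 3 and $f\ge0$ give $V(S)\ge\lambda\eta/2304$. ∎

*Proof of (c).* Two published results are used.

- Under ETH, 3-SAT with $q$ clauses cannot be decided in time $2^{o(q)}$ (Impagliazzo, Paturi and Zane 2001).
- There is a polynomial-time map from 3-CNF formulas with $q$ clauses to 3-CNF formulas with $q(\log q)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates a fixed positive fraction of the output clauses (Dinur 2007).

Apply to the output formula the standard reduction to 3-coloring (Garey, Johnson and Stockmeyer 1976). For each clause, repeat the edges of the palette triangle and of its variable triangles. Each clause then has its own group of boundedly many edges, and coloring this group properly satisfies the clause. The resulting multigraph is 3-colorable in the satisfiable case. Otherwise, every coloring leaves a fixed fraction of its edges monochromatic.

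*Part 1: tests.* A *site* is a pair $(v,j)$ of a vertex and a color. A *test* is a set $S_t$ of sites together with a bit $b_t$. An assignment $\sigma$ of bits to sites *passes* the test if $\sigma(i)=b_t$ for some $i\in S_t$. Such an $i$ is a *witness*.

For each edge $uv$, introduce five tests:

- the three sites of $u$, with bit $1$;
- the three sites of $v$, with bit $1$;
- the set $\{(u,j),(v,j)\}$, with bit $0$, for each of the three colors $j$.

There are $M\le q(\log q)^{O(1)}$ tests, and they use at most $3M$ sites.

In the satisfiable case, permute the colors of a proper coloring uniformly at random, and let $\sigma(v,j)$ indicate that $v$ has color $j$. All tests are passed. By symmetry, a uniformly chosen witness of test $t$ is uniformly distributed on $S_t$.

In the unsatisfiable case, take any $\sigma$ and give each $v$ a color $j$ with $\sigma(v,j)=1$, or any color if there is none. Each monochromatic edge fails one of its five tests. So every $\sigma$ fails at least a fraction $\gamma$ of the tests, for an absolute constant $\gamma>0$.

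*Part 2: the data.* Let $a=1/(320\lceil\lambda\rceil M^2)$. Number the sites from $1$ and place site $i$ at $x_i=(i+1)a\le4Ma$.

Give each test a cell of length $1/M$ on the $z$-axis. Within a cell, $g$ rises linearly from $0$ to a *target* in time $4Ma$. It then stays there on a *plateau* and returns to $0$ in time $4Ma$. For targets at most $4Ma$, such a $g$ is 1-Lipschitz. The ramps have total length $8M^2a\le1/(40\lambda)$, and the plateaus cover more than half of each cell.

Draw a fair bit $e$. Let $h_e$ interpolate linearly between the points
$$(0,a),\qquad(a/L,\,2a),\qquad(2a,\,(1+e)a),$$
and be constant afterwards. In cell $t$, the target is a uniformly chosen site of $S_t$ if $e=b_t$. Otherwise it is the *rest point* $b_ta/L$.

Let $F$ be generated by this law on $\Omega_L$. On plateau $t$, the outcome is always $(1+b_t)a$ and the treatment takes at most four values. The function $F$ is an explicit combination of $O(M)$ indicators of rational polytopes. Hence all requests to the data can be answered in polynomial time.

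*Part 3: the satisfiable case.* Define a law $Q$ as follows.

- With probability $1/2$, use $h_0$ and always target the rest point.
- With probability $1/2$, draw $\sigma$ as in Part 1 and target a random witness in every cell. Let $h$ interpolate $h(0)=0$ and $h(x_i)=(1+\sigma(i))a$, and be constant afterwards.

These paths lie in $\Omega_L$, and $\int f\,dQ=a/2$. Each target has the same law as in the data. At each $z$, the two laws of $(X,Y)$ can therefore be coupled with equal treatments. The outcomes then agree on plateaus and differ by at most $2a$ on ramps. Thus
$$V_*\le\frac a2+\lambda\cdot\frac{2a}{40\lambda}=0.55a.$$

*Part 4: the unsatisfiable case.* Put $\eta=a/(10L)$. Call a path *cheap* if $h(0)<4a/5$, and associate with it the assignment $\sigma(i)=\mathbf 1\{h(x_i)>3a/2\}$.

Suppose a cheap path does not miss the observed support at some point of plateau $t$. Then
$$|h(x)-(1+b_t)a|<(L+1)\eta\le a/5,$$
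where $x$ is the rest point or a site in $S_t$. The rest point is impossible, since it would give $h(0)\ge h(x)-b_ta>4a/5$. So $\sigma$ passes test $t$.

Every cheap path therefore misses on a set of measure at least $\gamma/2$. Let $Q$ be any law on $\Omega_L$.

- If cheap paths have probability at most $1/4$, then $J(Q)\ge\int f\,dQ\ge0.6a$.
- Otherwise, Lemma 3 gives $J(Q)\ge\lambda\frac\eta{36}(\gamma/8)^2$. This is at least $0.6a$ once $\lambda\ge\lambda_0:=14000L/\gamma^2$.

Computing $V_*$ to within $\varepsilon=a/50$ thus decides satisfiability. Since $1/\varepsilon=O(M^2)$, a running time of $\exp(O(\varepsilon^{-\beta}))$ with $\beta<1/2$ would be $2^{o(q)}$. ∎

### A.3 Proof of Theorem 3

Write $\mathcal Dq(z,x,y)=\partial_z\int_0^xq(z,x',y)\,dx'$. The following lemma shows that the uniform distribution is an interior point of the model.

**Lemma 4.** Let $q$ be a conditional density with $q$ and $\partial_zq$ continuous. If $q\ge1/2$ and $|\mathcal Dq|\le1/48$, then $q$ is generated by a law on $\Omega_1$.

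*Proof.* The following fact is used twice. If densities on $[0,1]$ are at least $a$ and their distribution functions are $a'$-Lipschitz in $z$, then their quantiles are $(a'/a)$-Lipschitz in $z$.

Let $\bar q(z,y)=\int_0^1q\,dx$ and $k(z,y)=1+16(\bar q(z,y)-\bar q(0,y))$. Then $k(z,\cdot)$ is a density, $\frac23\le k\le\frac43$, and $|\partial_zk|\le\frac13$.

A first group, of mass $1/16$, carries all changes in the law of $Y$. Let $U,U'$ be independent and uniform. Let $y(z)$ be the $U'$-quantile of $k(z,\cdot)$, which is $\frac12$-Lipschitz. Put $g(z)=(U+z)/2$ and $h(x)=y(2x-U)$, with the argument clipped to $[0,1]$. This path lies in $\Omega_1$, and the group contributes the density
$$q_1=\tfrac18\,\mathbf 1\{z/2\le x\le(1+z)/2\}\,k(z,y)\le\tfrac16.$$

The remainder $q_2=q-q_1$ is at least $1/3$. Its $y$-marginal is $\bar q(0,y)-1/16$, which does not depend on $z$. Moreover, $\int_0^xq_2\,dx'$ is Lipschitz in $z$ with constant at most
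$$\tfrac1{48}+\tfrac18\big(\tfrac12\cdot\tfrac43+\tfrac12\cdot\tfrac13\big)=\tfrac18.$$
For the second group, draw $y$ from the normalized marginal and set $h\equiv y$. Let $g(z)$ be the quantile of the normalized $q_2(z,\cdot,y)$ at an independent uniform level. Then $g$ is $\frac38$-Lipschitz, and the group contributes $q_2$. ∎

*Proof of Theorem 3.* Fix $Q$ and let $d=\sup|m(Q)-F|$. Put $r=d^{1/4}$ and $s=r^2$. In Parts 1 and 2 we may assume $0<r\le1/4$. Indeed, the case $d=0$ is immediate. The case $r>1/4$ follows because $f$ is bounded and, by Assumption 3(ii) and Lemma 4, $F$ is compatible.

*Part 1: smoothing within $\Omega_L$.* Let $U_1,U_2,U_3$ be independent, with a common density that is smooth on $\mathbb R$, supported in $[0,1]$ and symmetric about $1/2$. Define
$$\phi_1(z)=(1-s)z+sU_1,\qquad\phi_2(x)=(1-s)x+sU_2.$$
Let $\phi_3(y)$ be $(1-s)y+r(U_3-\frac12)$, reflected into $[0,1]$ at the endpoints. Let $\phi_2^-$ be the inverse of $\phi_2$, clipped to $[0,1]$. Replace a path drawn from $Q$ by
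$$\tilde g=\phi_2\circ g\circ\phi_1,\qquad\tilde h=\phi_3\circ h\circ\phi_2^-,$$
and call the new law $\tilde Q$.

The factors $1-s$ in $\phi_3$ and $\phi_2^-$ cancel, so $\tilde Q$ is a law on $\Omega_L$. Also $\|\tilde h-h\|_\infty\le cr$, so the objective changes by at most $cr$.

Let $k_1(z'|z)$, $k_2(x|x')$ and $k_3(y|y')$ be the densities of $\phi_1(z)$, $\phi_2(x')$ and $\phi_3(y')$. For a family $\mu=(\mu_z)$ of signed measures on $[0,1]^2$, put
$$T\mu(z,x,y)=\int k_1(z'|z)\iint k_2(x|x')k_3(y|y')\,d\mu_{z'}(x',y')\,dz'.$$
Write $\mu^Q$ and $\mu^F$ for the conditional laws of $(X,Y)$ under $Q$ and in the data. Then $\tilde Q$ generates the density $\tilde p=T\mu^Q$. We claim that
$$\tilde p\le p+cr,\qquad|\mathcal D(\tilde p-p)|\le cr. \tag{6}$$

First compare $T\mu^Q$ with $T\mu^F$. For smooth $u$, write $u(x')=u(1)-\int_0^1\mathbf 1\{x'\le t\}u'(t)\,dt$, and likewise for $v$. This gives
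$$\Big|\iint u(x')v(y')\,d(\mu^Q_{z'}-\mu^F_{z'})\Big|\le d\,(\|u\|_\infty+\|u'\|_1)(\|v\|_\infty+\|v'\|_1).$$
For $u=k_2(x|\cdot)$ and $v=k_3(y|\cdot)$, the two brackets are at most $c/s$ and $c/r$. When $\mathcal D$ is applied, $u$ becomes the monotone function $\Pr(\phi_2(\cdot)\le x)$, whose bracket is at most $2$. The derivative in $z$ then costs $\int|\partial_zk_1|\,dz'\le c/s$. Hence both $T(\mu^Q-\mu^F)$ and $\mathcal DT(\mu^Q-\mu^F)$ are bounded in absolute value by $cd/(sr)=cr$.

Next compare $T\mu^F$ with $p$. Each kernel vanishes unless its two arguments are within $2r$ of each other, and $\int_0^1k_2(x|x')\,dx'\le1/(1-s)$.

Further, $k_3(y|y')=\kappa(y,(1-s)y')$, where $\kappa$ is the transition density of the reflected symmetric noise. The kernel $\kappa$ is symmetric and at most $c/r$. Therefore
$$\int_0^1k_3(y|y')\,dy'=\frac{1-O(s/r)}{1-s}=1+O(r).$$
Since $p$ is Lipschitz, $T\mu^F\le p+cr$. Since $\mathcal Dp$ is Lipschitz,
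$$\mathcal DT\mu^F(z,x,y)=(1-s)\,\mathbb E\int_0^1(\mathcal Dp)\big(\phi_1(z),\phi_2^-(x),y'\big)k_3(y|y')\,dy'=\mathcal Dp(z,x,y)+O(r).$$
This proves (6).

*Part 2: exact fit.* With the constant from (6), put $t=48cr/b$. If $t\ge1$, the first inequality in (4) follows from the boundedness of $f$. Otherwise,
$$q=1+\frac{(1-t)(p-\tilde p)}{tb}$$
satisfies the conditions of Lemma 4, and
$$p=(1-t)\,\tilde p+t(1-b)\,\frac{p-b}{1-b}+tb\,q.$$
Each of the three densities on the right is generated by a law on $\Omega_L$. The corresponding mixture generates $F$ exactly. Its objective is at most $\int f\,dQ+cr+t(\sup f-\inf f)$. This proves the first inequality in (4).

*Part 3: comparison of norms.* Let $D=m(Q)-F$, and let $\Lambda\ge1$ be a Lipschitz constant of $F$ for the $\ell^1$ distance. Because the paths are Lipschitz,
$$m(Q)(z,x,y)\le m(Q)(z',x',y')\quad\text{whenever }\min(x'-x,\,y'-y)\ge L^2|z-z'|. \tag{7}$$

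Suppose $D(z,x,y)=-e<0$. Then $F(z,x,y)\ge e$, so $x,y\ge e/\Lambda$. Put $a=e/(10\Lambda)$. By (7), $D\le-e/2$ on the box
$$|z'-z|\le a/L^2,\qquad x-x'\in[a,2a],\qquad y-y'\in[a,2a].$$
This box meets the cube in volume at least $a^3/L^2$, so $e^5\le c\|D\|^2$. Hence $d_-:=\sup(-D)_+\le c\|D\|^{2/5}$.

Now suppose $D(z,x,y)=e>4d_-$, and put $u=1-e/(8\Lambda)$. Then $m(Q)(z,u,u)\ge1-e/2$, which implies $D(z,\min(x,u),\min(y,u))\ge e/2$. Take the analogous box above and to the right of this point, with $a=e/(20\Lambda)$. By (7), $D\ge e/4$ there, so again $e^5\le c\|D\|^2$. This proves the second inequality in (4).

*Part 4: the rates.* By (4), a law $Q$ with $\|m(Q)-F\|=\delta$ satisfies
$$J(Q)\ge\theta_*-c\delta^{1/10}+\lambda\delta^2\ge\theta_*-c\lambda^{-1/19}.$$
Together with $V_*\le\theta_*$ and Theorem 1(a), this gives
$$|V(S)-\theta_*|\le c\big(\lambda^{-1/19}+\lambda l^{-3/2}\big).$$
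Both terms in the bracket equal $l^{-3/40}$ when $\lambda=l^{57/40}$. ∎
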